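\documentclass[preprint,12pt,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}

\title{The Cost of Bounding Rare Reachability Probabilities of Continuous-time Polynomial Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the cost of certifying very small reachability probabilities, within a finite horizon $T$ or at the instant $T$, for polynomial stochastic differential equations (SDEs) on a bounded domain of fixed dimension. The noise may be degenerate. Let $L$ be the Lipschitz constant of the diffusion coefficient. We prove that sum-of-squares barrier functions of degree $O\big(\delta^{-3}\ln^5(1/\eps)\exp(L\sqrt{2T\ln(1/\eps)})\big)$ give upper and lower bounds that are exact up to an error $\eps$ and a shift $\delta$ of the level that defines the constraint and target sets. Consequently, outside a set of levels of prescribed small measure, a probability $p$ is certified to any fixed relative accuracy by semidefinite programs of size $p^{-o(1)}$. The constant $L\sqrt{2T}$ is optimal for bounds that are uniform in the initial state. We also construct one driftless quadratic SDE for which separating probability zero from probability $\eps$ is NP-hard, even when the shift is allowed. Up to factors polynomial in the input length, barrier functions solve this problem in time $\exp(O(\sqrt{\ln(1/\eps)}))$. Under the exponential time hypothesis, no algorithm can replace the square root by a smaller power.
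\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Random disturbances act on most engineered systems, and stochastic differential equations (SDEs) are the usual way to describe them in continuous time. In a well-designed system, failure is rare. Verification therefore has to deal with probabilities such as $10^{-9}$, for which direct simulation is of little help: about $1/p$ trajectories are needed to observe an event of probability $p$ even once.

Barrier functions replace simulation by inequalities on the generator of the SDE, which for polynomial data can be enforced by sum-of-squares (SOS) programming. The method goes back to \cite{kushner} and was turned into a verification tool in \cite{prajna}. Upper bounds over finite horizons were developed in \cite{steinhardt,feng,santoyo}. Xue \cite{xue} gave conditions for both upper and lower bounds, and treated reachability at a given instant as well as within a horizon; see also \cite{refined}. Later work asked whether such bounds converge to the true probability. Upper bounds were shown to have no relaxation gap in \cite{miller}, and converse theorems for uniformly elliptic systems over finite horizons were proved in \cite{xueconverse}. For the related problem of the exit location of an elliptic diffusion \cite{henrion}, algebraic convergence rates were obtained in \cite{stl,st} from effective Positivstellens\"atze such as \cite{baldi}. Rates of this kind guarantee an error $\eps$ at a degree polynomial in $1/\eps$. A rare event requires $\eps<p$, so the guaranteed cost is again a power of $1/p$. Differential inequalities are also used to design importance sampling schemes in large deviation regimes \cite{dupuis}, and SOS hierarchies have recently been applied in that area \cite{rational}. However, we know of no result that determines the cost of \emph{certifying} a rare reachability probability for a general polynomial SDE. The question is visible in the examples of \cite{xue}, all of which have degenerate, state-dependent noise. In one of them, $10^4$ simulations produce no hit, while the best certified upper bound is $0.067$.

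This paper answers the question in fixed dimension. With a fixed tolerance on the sets, the worst-case degree needed for an error $\eps$ is $\exp(\Theta(\sqrt{\ln(1/\eps)}))$. This is smaller than every power of $1/\eps$ and larger than every power of $\ln(1/\eps)$. One mechanism explains both directions. With probability about $\eps$, a Wiener process travels a distance $\sqrt{2T\ln(1/\eps)}$ in time $T$. Along such a path, state-dependent noise can stretch the state space by a factor exponential in this distance, and a barrier function has to resolve the resulting scale. Along the same path, the system can also carry out a nondeterministic computation whose length is proportional to the distance.

Our contributions are the following.
\begin{enumerate}
\item \textbf{Rare Events Can Be Certified at Subpolynomial Cost.} For every polynomial SDE and both reachability problems of \cite{xue}, SOS barrier functions of degree
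\[
C\,\delta^{-3}\ln^5(1/\eps)\,\exp\big(L\sqrt{2T\ln(1/\eps)}\big)
\]
give two-sided bounds, exact up to an error $\eps$ and a shift $\delta$ of the level defining the sets (Theorem~\ref{thm:main}). Here $L$ is the Lipschitz constant of the diffusion coefficient. For most levels the shift can be removed, and the bounds have small relative error (Corollary~\ref{cor:relative}). Our barrier conditions are a variant of those in \cite{xue}; see Remark~\ref{rem:conditions}.
\item \textbf{The Degree Law Is Sharp.} For geometric Brownian motion, the constant $L\sqrt{2T}$ cannot be lowered if the bounds are to be accurate for all initial states. For upper bounds at a single initial state, the order of the exponent cannot be lowered (Theorem~\ref{thm:sharp}).
\item \textbf{Other Methods Face the Same Obstacle.} A driftless quadratic SDE can simulate $l$ steps of a nondeterministic Turing machine, in a bounded domain and a fixed time, with probability at least $e^{-Cl^2}$ (Theorem~\ref{thm:machine}). Under the exponential time hypothesis, the power $1/2$ of $\ln(1/\eps)$ is therefore optimal among all algorithms in the worst case (Corollary~\ref{cor:hard}).
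\end{enumerate}

The proofs use several known ideas. Replacing a boundary by a killing rate is classical. Truncating a smooth sum of squares and absorbing the remainder appears in \cite{bach}, and Chebyshev certificates on a cube are used in \cite{gribling}. Storing a stack in the digits of a number is the technique of \cite{moore}. Recording the history makes a computation reversible \cite{bennett}, and machines whose steps can be taken in both directions were studied in \cite{lewis}. Polynomial ordinary differential equations are known to simulate deterministic Turing machines over unbounded time \cite{graca,cardona}. What we add is a sharp estimate of the width of the complex neighborhood on which a stochastic flow is holomorphic, its conversion into SOS certificates, and a nondeterministic simulation that is exact despite the noise.

Section~\ref{sec:pre} defines the reachability problems and the barrier functions. Section~\ref{sec:upper} constructs barrier functions for rare events, and Section~\ref{sec:lower} proves the two limitations. Section~\ref{sec:ex} discusses examples and Section~\ref{sec:con} concludes.

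We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $Q=[-1,1]^n$. Logarithms are natural. The letters $C$ and $c$ denote positive constants that may change from line to line.

\section{Preliminaries}
\label{sec:pre}

This section fixes the systems, the two reachability probabilities and the barrier conditions.

Consider the SDE
\begin{equation}
\label{sde}
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),
\end{equation}
where $b\colon\R^n\to\R^n$ and $\sigma\colon\R^n\to\R^{n\times k}$ are polynomial and $W$ is a standard $k$-dimensional Wiener process. We write $X_x$ for the solution starting at $x$, and we only follow it while it is in $Q$. The generator is
\[
\LL v=\frac{\partial v}{\partial t}+\frac{\partial v}{\partial x}\,b+\frac12\operatorname{tr}\Big(\sigma^\top\frac{\partial^2v}{\partial x^2}\,\sigma\Big).
\]
Let $L$ be the least constant with $|\sigma(x)-\sigma(x')|\le L|x-x'|$ on $Q$, and fix $T>0$.

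The sets are given by polynomials $g$ and $h$. For a \emph{level} $r\in[-1,1]$, put $g_r=g+r$, $h_r=h+r$ and
\[
\X^r=\{x\in Q\mid h_r(x)>0\},\qquad \X_s^r=\{x\in Q\mid g_r(x)\ge0\}.
\]
The level $0$ gives the nominal constraint set and target set. Raising the level enlarges both.

\begin{assumption}
\label{ass}
We have $h\le-2$ on $\partial Q$, and $h(x)\ge2$ for every $x\in Q$ with $g(x)\ge-2$.
\end{assumption}

This assumption is in force throughout. It makes $\X^r$ open and $\X_s^r$ a closed subset of $\X^r$. It is only a normalization: if $h<0$ on $\partial Q$ and $\X_s^0\subseteq\X^0$, then it holds after multiplying $g$ and $h$ by a large constant. The boundaries need not be smooth.

\begin{definition}[Reachability Probabilities I and II]
For $x\in Q$, let
\begin{align*}
\PP_r^{[0,T]}(x)&=\PP\big(\exists t\in[0,T].\ X_x(t)\in\X_s^r\ \wedge\ \forall\tau\in[0,t).\ X_x(\tau)\in\X^r\big),\\
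\PP_r^{T}(x)&=\PP\big(X_x(T)\in\X_s^r\ \wedge\ \forall\tau\in[0,T).\ X_x(\tau)\in\X^r\big).
\end{align*}
We call these Problem I and Problem II, and write $\PP_r$ in statements that hold for each of them.
\end{definition}

Both probabilities are nondecreasing in $r$, and $\PP_r^T\le\PP_r^{[0,T]}$.

For a polynomial $\varphi$, let $\MM_d(\varphi)$ be the set of polynomials
\[
s_0+s_1\,t(T-t)+\sum_{i=1}^n s_{i+1}(1-x_i^2)+s_{n+2}\,\varphi,
\]
where the $s_j$ are sums of squares of polynomials in $(t,x)$ and have degree at most $d$. Its elements are non-negative on $[0,T]\times\{x\in Q\mid\varphi(x)\ge0\}$. We put $\MM_d=\MM_d(0)$.

\begin{definition}[Barrier Functions]
\label{def:barrier}
Let $v(t,x)$ be a polynomial of degree at most $d$. It is an upper barrier function of degree $d$ at level $r$ if
\begin{equation}
\label{upper}
\begin{cases}
-\LL v\in\MM_d(h_r),\quad v\in\MM_d,\\
v-1\in\MM_d(g_r)&\text{in Problem I},\\
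v(T,\cdot)-1\in\MM_d(g_r)&\text{in Problem II}.
\end{cases}
\end{equation}
It is a lower barrier function of degree $d$ at level $r$ if
\begin{equation}
\label{lower}
\begin{cases}
1-v\in\MM_d,\quad -v\in\MM_d(-h_r),\\
-v(T,\cdot)\in\MM_d(-g_r),\\
\LL v\in\MM_d(-g_r)&\text{in Problem I},\\
\LL v\in\MM_d&\text{in Problem II}.
\end{cases}
\end{equation}
\end{definition}

For fixed $n$, optimizing $v(0,x_0)$ under \eqref{upper} or \eqref{lower} is a semidefinite program of size polynomial in $d$.

\begin{proposition}
\label{prop:sound}
For all $x\in Q$, an upper barrier function at level $r$ satisfies $v(0,x)\ge\PP_r(x)$, and a lower one satisfies $v(0,x)\le\PP_r(x)$.
\end{proposition}
\begin{proof}
If $x\notin\X^r$, then $\PP_r(x)=0$ and both claims are immediate. Otherwise, let $\tau$ be the minimum of $T$, the exit time from $\X^r$ and, in Problem I, the hitting time of $\X_s^r$. Under \eqref{upper}, $v(\tau,X_x(\tau))$ is at least the indicator of the reachability event, and $\LL v\le0$ before $\tau$. Under \eqref{lower}, both inequalities are reversed. Dynkin's formula gives the result.
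\end{proof}

\begin{remark}
\label{rem:conditions}
Condition \eqref{upper} for Problem I is the one used in \cite{miller}. The upper bounds of \cite{xue}, and its lower bound for Problem II, control $v$ on the boundary through the sign of $\partial v/\partial t$ and a terminal inequality. We impose the resulting boundary inequality directly, and our lower bound for Problem I has no auxiliary function. Theorem~\ref{thm:main} concerns Definition~\ref{def:barrier}. We do not claim it for the programs of \cite{xue} as written.
\end{remark}

\section{Bounding Rare Reachability Probabilities}
\label{sec:upper}

This section constructs one polynomial that, after two small corrections, is both an upper barrier function at level $r$ and a lower barrier function at level $r+\delta$. It approximates a smoothed reachability probability. The smoothed probability is an average of squares, and this is the source of the SOS certificates.

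Fix one of the two problems, $\eps\in(0,1/e]$, $\delta\in(0,1]$ and $r\in[-1,1-\delta]$. In this section, constants depend only on $n$, $k$, $T$ and upper bounds for the degrees and the absolute values of the coefficients of $b,\sigma,g,h$. Put $\Lambda=\ln(1/\eps)$ and
\begin{equation}
\label{params}
N=\Lambda+C_0\Big(\sqrt\Lambda+\ln\frac2\delta\Big),\qquad M=\frac{N^2}{\delta},\qquad K=M^2,\qquad t_0=\frac{\delta^2}{N^2}.
\end{equation}
The large constant $C_0$ is chosen in the proof of Theorem~\ref{thm:main}, and until then no other constant depends on it. We may thus assume that $N$ is large and $e^{-N}/\delta$ is small. A quantity is called \emph{negligible} if its absolute value is at most $CM^Ce^{C\sqrt N-N}$. We write $F\approx F'$ if $F-F'$ is negligible on $\mathcal B=[0,T]\times Q$.

\subsection{An Auxiliary Stochastic Process}

Let $S(y)=1/(1+e^{-y})$. Then $S(y)+S(-y)=1$, and $S(y)\le e^y$ for real $y$. On the strip $|\Im y|\le1$, the function $S$ is holomorphic, $|S|\le1$ and $\Re S>0$. Hence the powers $S^\lambda$, $\lambda\ge0$, are holomorphic and bounded by $1$ there.

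We first make the data bounded without losing analyticity. With $R=1+N^{-1/2}$, let
\[
\psi(z)=\int_0^zS(M(R+y))\,S(M(R-y))\,dy,\qquad |\Im z|\le1/M.
\]
Then $|\psi'|\le1$, $|\psi''|\le2M$, and $|\psi(x)-x|\le2e^{-N}$ on $[-1,1]$. Since $|\psi|\le R+1/M$ on $\R$, all values of $\psi$ lie within $3N^{-1/2}$ of $[-1,1]$. For a polynomial $F$ on $\R^n$, put $\widehat F(z)=F(\psi(z_1),\dots,\psi(z_n))$. On the product of the strips, $\widehat b,\widehat\sigma,\widehat g_r,\widehat h_r$ are bounded by $C$ and are $C$-Lipschitz. The operator norm of $D\sigma(x)$ is at most $L$ for $x\in Q$, also on complex vectors. Therefore
\begin{equation}
\label{lip}
\widehat\sigma\text{ is Lipschitz with constant }L+CN^{-1/2}.
\end{equation}
Let $\widehat X$ and $\widehat\LL$ be the solution and the generator of the SDE with coefficients $\widehat b,\widehat\sigma$.

To treat time as a parameter, we use Brownian scaling. Let $Y=Y^{w,x}$ solve
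\begin{equation}
\label{scaled}
dY_\tau=w^2\,\widehat b(Y_\tau)\,d\tau+w\,\widehat\sigma(Y_\tau)\,dW(\tau),\qquad Y_0=x,\quad\tau\in[0,1].
\end{equation}
Given $t\in[0,T]$, we take $s=T-t+t_0$ and $w=\sqrt s$. Then $(Y_\tau)_\tau$ has the law of $(\widehat X_x(s\tau))_\tau$. Define
\[
f=S\big(M(\widehat g_r+\delta/2)\big),\qquad \bar f=1-f,\qquad \bar a=S\big(-M(\widehat h_r+\delta/2)\big),
\]
and let $a=f$ in Problem I and $a=0$ in Problem II. We declare success at rate $Ka$ and failure at rate $K\bar a$. If neither occurs, we declare success with probability $f$ at the end. Given the path, the probabilities of success and failure are
\begin{equation}
\label{Phi}
\begin{aligned}
\Phi(t,x)&=Ks\int_0^1a(Y_\tau)Z_\tau\,d\tau+f(Y_1)Z_1,\\
\bar\Phi(t,x)&=Ks\int_0^1\bar a(Y_\tau)Z_\tau\,d\tau+\bar f(Y_1)Z_1,
\end{aligned}
\end{equation}
where $Z_\tau=\exp\big(-Ks\int_0^\tau(a+\bar a)(Y_{\tau'})\,d\tau'\big)$. They are non-negative and add up to $1$. Put $u=\E\Phi$ and $\bar u=\E\bar\Phi$.

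We use the following standard fact \cite[Section~4.6]{kunita}. An SDE whose coefficients are smooth with bounded derivatives has a version that is smooth in the initial value. Its derivatives are jointly continuous in time and initial value, and they solve the formally differentiated equations. We apply this with $w$ as an additional constant coordinate, cut off for large $|w|$. In particular $u$ is smooth, and the Feynman--Kac formula gives
\begin{equation}
\label{pde}
\widehat\LL u=K\bar a\,u-Ka\,\bar u .
\end{equation}

\begin{lemma}
\label{lem:local}
For $(t,x)\in\mathcal B$, the following quantities are negligible:
\begin{enumerate}
\item[(i)] $\bar a(x)$, if $h_r(x)\ge-\delta/4$;
\item[(ii)] $a(x)$ and $u(T,x)$, if $g_r(x)\le-3\delta/4$;
\item[(iii)] $u(t,x)$, if $h_r(x)\le-3\delta/4$;
\item[(iv)] $\bar u(T,x)$, and in Problem I also $\bar u(t,x)$, if $g_r(x)\ge-\delta/4$.
\end{enumerate}
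\end{lemma}
\begin{proof}
The coefficients of $\widehat X$ are bounded. By the exponential martingale inequality, outside an event of probability $Ce^{-c\delta^2/t_0}=Ce^{-cN^2}$, the values $\widehat g_r(\widehat X_x)$ and $\widehat h_r(\widehat X_x)$ stay within $\delta/8$ of $g_r(x)$ and $h_r(x)$ during $[0,t_0]$. Consider such a path on this time interval, and note that $M\delta/8\ge N$ and $Kt_0=N^2$.

In case (i), $\bar a\le e^{-N}$. In case (ii), $a\le f\le e^{-N}$, so $\Phi(T,x)\le(N^2+1)e^{-N}$.

In case (iii), $\bar a\ge1/2$. Assumption~\ref{ass} gives $g_r(x)<-1$, so $a\le e^{-N}$. Given the path, success occurs before time $t_0$ with probability at most $N^2e^{-N}$, and no decision is made before $t_0$ with probability at most $e^{-N^2/2}$. Thus $\Phi(t,x)\le N^2e^{-N}+e^{-N^2/2}$.

In case (iv), $\bar f\le e^{-N}$. Assumption~\ref{ass} gives $h_r(x)\ge1$, so $\bar a\le e^{-N}$. Hence $\bar\Phi(T,x)\le(N^2+1)e^{-N}$. In Problem I we also have $a\ge1/2$, and $\bar\Phi(t,x)$ is bounded as in case (iii).
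\end{proof}

The next lemma determines the exponent in the degree law. Fix $\rho=c/M$, with $c<1/2$ so small that $|\Im M\widehat g_r(z)|\le1$ and $|\Im M\widehat h_r(z)|\le1$ whenever $|\Im z|\le\rho$. Put
\[
\eta=M^{-2}\exp\big(-L\sqrt{2TN}\big).
\]
Let $\mathcal D$ be the set of $(t,x)\in\C^{1+n}$ with $\operatorname{dist}(t,[0,T])<\eta$ and $\operatorname{dist}(x_i,[-1,1])<\eta$ for all $i$.

\begin{lemma}
\label{lem:holo}
There is an event $\mathcal E$, with $\PP(\mathcal E^c)$ negligible, on which the following holds. For every $\tau\in[0,1]$, the map $(t,x)\mapsto Y_\tau^{\sqrt s,x}$ extends holomorphically to $\mathcal D$ and satisfies $|\Im Y_\tau|\le\rho$ there. The extension is jointly continuous in $(\tau,t,x)$.
\end{lemma}
\begin{proof}
Choose a smooth $1$-Lipschitz function $\chi\colon\R\to[-1/M,1/M]$, with bounded derivatives, that is the identity on $[-1/(2M),1/(2M)]$. Define $\widehat b$ and $\widehat\sigma$ on all of $\C^n$ by evaluating them at $\Re z+i\chi(\Im z)$, coordinatewise. This preserves their bounds and Lipschitz constants, and they remain holomorphic where $|\Im z|<1/(2M)$. Now \eqref{scaled} defines $Y^\xi$ for complex $\xi=(w,x)$, smoothly in the $m=2n+2$ real coordinates of $\xi$. Consider the box
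\[
\mathcal R=\{|\Re w|\le\sqrt T+N^{-1/2},\ |\Im w|\le N^{-1/2},\ |\Re x_i|\le2,\ |\Im x_i|\le1\}.
\]

\emph{Two initial values.} For $\xi,\xi'\in\mathcal R$, let $V_\tau=|Y_\tau^\xi-Y_\tau^{\xi'}|^2+N|w-w'|^2$. The drifts of the two solutions differ by at most $C\sqrt{V_\tau}$. By \eqref{lip}, their diffusion matrices differ by at most $\ell\sqrt{V_\tau}$, where $\ell=L\sqrt T+CN^{-1/2}$. For $p\ge4$, It\^o's formula bounds the drift of $V^{p/2}$ by $(Cp+\ell^2p(p-1)/2)V^{p/2}$. Ville's inequality for non-negative supermartingales gives
\begin{equation}
\label{twopoint}
\PP\Big(\sup_{\tau\le1}|Y_\tau^\xi-Y_\tau^{\xi'}|\ge\lambda\Big)\le e^{\ell^2p^2/2}\Big(\frac{C\sqrt N\,|\xi-\xi'|}{\lambda}\Big)^p .
\end{equation}
We take $p=\sqrt{2N}/\ell$, which exceeds $2m+2$ because $N$ is large.

\emph{Chaining.} Call two points of $\mathcal R\cap2^{-j}\mathbb Z^m$ neighbors at scale $j$ if each of their coordinates differs by at most $2^{-j}$. There are at most $C2^{mj}$ such pairs. Let $\mathcal E$ be the event that, for all $j>j_0$ and all neighbors at scale $j$, the supremum in \eqref{twopoint} is less than $\frac13\rho\,2^{-(j-j_0)/2}$. Summing \eqref{twopoint} gives
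\[
\PP(\mathcal E^c)\le C\,2^{mj_0}\,e^{\ell^2p^2/2}\big(C_1\sqrt N\,2^{-j_0}/\rho\big)^p
\]
for a constant $C_1\ge 1$. Let $j_0$ be the least integer for which the last bracket is at most $e^{-\ell\sqrt{2N}}$. Then $\PP(\mathcal E^c)\le C2^{mj_0}e^{N-2N}$, and
\begin{equation}
\label{j0}
2^{-j_0}\ge c\,M^{-1}N^{-1/2}\exp\big(-L\sqrt{2TN}\big).
\end{equation}
So $\PP(\mathcal E^c)$ is negligible.

Let $\mathcal R'$ be the set of interior points of $\mathcal R$ all of whose imaginary parts have modulus less than $2^{-j_0}$. For $\xi\in\mathcal R'$, obtain $\xi_j$ by rounding each real coordinate toward zero to a multiple of $2^{-j}$. Then $\xi_{j-1}$ and $\xi_j$ are neighbors at scale $j$, and $\xi_j\to\xi$. The point $\xi_{j_0}$ is real, so $Y^{\xi_{j_0}}$ is real. On $\mathcal E$ we obtain $|\Im Y_\tau^\xi|\le\frac13\rho\sum_{j\ge1}2^{-j/2}<\rho$.

\emph{Holomorphy.} Fix $\xi\in\mathcal R'$. Until $|\Im Y^\xi_\tau|$ reaches $1/(2M)$, the coefficients of \eqref{scaled} are holomorphic in $(w,Y)$. Up to that time, $\partial Y^\xi_\tau/\partial\bar\xi$ solves a homogeneous linear SDE with zero initial value, so it vanishes almost surely. Remove from $\mathcal E$ the exceptional null sets of a countable dense set of points $\xi$. By continuity, the Cauchy--Riemann equations then hold throughout $\mathcal R'$ on $\mathcal E$.

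Finally, let $(t,x)\in\mathcal D$. Since $\eta\le t_0/2$, we have $\Re s\ge t_0/2$ and $|\sqrt s|\le\sqrt T+\sqrt{2t_0}$. Moreover $|\Im\sqrt s|\le\eta/\sqrt{t_0}=\eta M/N$. By \eqref{j0}, $\eta\le\eta M/N<2^{-j_0}$ for large $N$. Hence $(\sqrt s,x)\in\mathcal R'$.
\end{proof}

We discard the paths outside $\mathcal E$ by putting $u_{\mathcal E}=\E[1_{\mathcal E}\Phi]$ and $\bar u_{\mathcal E}=\E[1_{\mathcal E}\bar\Phi]$.

\begin{lemma}
\label{lem:discard}
We have $\|u\|_{C^2(\mathcal B)}\le CM^C$. The $C^2(\mathcal B)$ norms of $u-u_{\mathcal E}$ and $\bar u-\bar u_{\mathcal E}$ are negligible.
\end{lemma}
\begin{proof}
Let $J$ and $H$ be the first and second derivatives of $Y$ with respect to real $(w,x)$. The drift and diffusion coefficients of $J$ are bounded by $C(1+|J|)$, and those of $H$ by $C|H|+CM(1+|J|^2)$. So the coefficients of the It\^o process $\Xi=(1,J,J\otimes J,H/M)$ are bounded by $C|\Xi|$. It\^o's formula and Gr\"onwall's inequality give $\|\Xi_\tau\|_{L^q}\le Ce^{Cq}$ for $q\ge2$.

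Now differentiate \eqref{Phi}, using $0\le Z\le1$, $\partial_t=-(2w)^{-1}\partial_w$ and $w\ge1/M$. Every derivative $\partial^\alpha\Phi$ of order at most two is bounded by $CM^C(|\Xi_1|+\int_0^1|\Xi_\tau|\,d\tau)$. Hence $\|\partial^\alpha\Phi\|_{L^q}\le CM^Ce^{Cq}$. This justifies differentiation under the expectation, and $q=2$ gives the first claim. By H\"older's inequality,
\[
|\partial^\alpha(u-u_{\mathcal E})|\le CM^Ce^{Cq}\,\PP(\mathcal E^c)^{1-1/q},
\]
which is negligible for $q=\sqrt N$. The same argument applies to $\bar\Phi=1-\Phi$.
\end{proof}

\subsection{Sum-of-Squares Certificates}

In this subsection we pass from averages of holomorphic squares to the sets $\MM_d(\varphi)$. A general effective Positivstellensatz would cost a power of $1/\eps$ at this point, so we construct the multipliers directly.

Call $F$ a \emph{square mixture} if $F=\int G_\lambda^2\,d\mu(\lambda)$, where $\mu$ is a finite positive measure, the functions $G_\lambda$ are holomorphic on $\mathcal D$, real on $\mathcal B$ and measurable in $\lambda$, and $\int\sup_{\mathcal D}|G_\lambda|^2\,d\mu\le CM^C$. The product of two square mixtures is a square mixture, and so is $F(T,\cdot)$ if $F$ is one.

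The functions $Ka$ and $K\bar a$ are square mixtures, because $S^{1/2}$ is holomorphic. So are $u_{\mathcal E}$ and $\bar u_{\mathcal E}$. Indeed, by Lemma~\ref{lem:holo}, every factor in \eqref{Phi} has a holomorphic square root on $\mathcal D$ when $\mathcal E$ occurs. These roots are bounded by $CM$. For $Z_\tau$, this follows from $\Re\big(s(a+\bar a)(Y_\tau)\big)\ge-2|\Im s|\ge-2/K$, which gives $|Z_\tau|\le e^2$.

\begin{lemma}
\label{lem:sos}
Let $D=N/\eta$.
\begin{enumerate}
\item[(a)] Every square mixture is at negligible $C^2(\mathcal B)$ distance from an SOS polynomial of degree at most $CD$.
\item[(b)] Let $\varphi\in\{h_r,\,g_r,\,-h_{r+\delta},\,-g_{r+\delta}\}$. Let $F_0,F_1$ be square mixtures, with $F_1$ negligible on $\mathcal B\cap\{\varphi\ge-\delta/4\}$. If $F$ is a polynomial of degree at most $CD$ and $F\approx F_0-F_1$, then $F+\nu\in\MM_{CD}(\varphi)$ for a negligible $\nu\ge0$. If $F_1=0$, then $F+\nu\in\MM_{CD}$.
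\end{enumerate}
\end{lemma}
\begin{proof}
Use the coordinates $y=(2t/T-1,x)\in[-1,1]^{1+n}$ and the product Chebyshev polynomials $\mathsf T_\alpha(y)=\prod_i\mathsf T_{\alpha_i}(y_i)$, whose degree is $|\alpha|_1=\sum_i\alpha_i$.

(a) The set $\mathcal D$ contains a product of Bernstein ellipses with parameter $e^{c\eta}$. So the Chebyshev coefficient of index $\alpha$ of a function $G$ holomorphic on $\mathcal D$ is at most $2^{n+1}e^{-c\eta|\alpha|_1}\sup_{\mathcal D}|G|$. Markov's inequality gives $\|\mathsf T_\alpha\|_{C^2}\le C(1+|\alpha|_1)^4$. Let $\widetilde G$ be the truncation of the series at degree $2N/(c\eta)$. Summing the series gives
\[
\|G\|_{C^2}+\|\widetilde G\|_{C^2}+e^N\|G-\widetilde G\|_{C^2}\le C\eta^{-n-5}\sup_{\mathcal D}|G|.
\]
Since $\eta^{-1}\le M^2e^{C\sqrt N}$, the polynomial $\int\widetilde G_\lambda^2\,d\mu$ is at negligible $C^2$ distance from the mixture. It has a positive semidefinite Gram matrix, so it is SOS.

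(b) We have $|\Im M\varphi|\le CM\eta\le1$ on $\mathcal D$. Thus
\[
\Gamma=M\int_0^1S(M\varphi)^\lambda\,S(-M\varphi)^{1-\lambda}\,d\lambda
\]
is a square mixture. From $S(y)/S(-y)=e^y$ we get $\varphi\Gamma=2S(M\varphi)-1$, and therefore
\[
-F_1=\varphi\,\Gamma F_1-2S(M\varphi)F_1 .
\]
The last term is negligible on $\mathcal B$. Where $\varphi\ge-\delta/4$ this is the hypothesis, and elsewhere $S(M\varphi)\le e^{-N}$. By (a), there are SOS polynomials $s',s''$ of degree at most $CD$ with $F\approx s'+\varphi s''$. If $F_1=0$, we take $s''=0$.

Write $F-s'-\varphi s''=\sum_\alpha c_\alpha\mathsf T_\alpha$. There are at most $CD^{n+1}$ coefficients, and each is at most $2^{n+1}$ times the supremum of this polynomial on $\mathcal B$. So $\nu=\sum_\alpha|c_\alpha|$ is negligible, and
\[
F+\nu=s'+\varphi s''+\sum_\alpha|c_\alpha|(1\pm\mathsf T_\alpha).
\]
Each $1\pm\mathsf T_\alpha$ lies in $\MM_{CD}$, by the identity
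\[
1\pm\mathsf T_\alpha=\tfrac12(1\pm\mathsf T_\alpha)^2+\tfrac12\sum_i(1-y_i^2)\,\mathsf U_{\alpha_i-1}(y_i)^2\prod_{j<i}\mathsf T_{\alpha_j}(y_j)^2 .
\]
Here $\mathsf U_j$ are the Chebyshev polynomials of the second kind, and $\mathsf U_{-1}=0$.
\end{proof}

\subsection{Upper- and Lower-bounding Reachability Probabilities}

We can now prove the degree law.

\begin{theorem}
\label{thm:main}
Consider Problem I or II for the polynomial system \eqref{sde} under Assumption~\ref{ass}. Let $\eps\in(0,1/e]$, $\delta\in(0,1]$ and $r\in[-1,1-\delta]$. There are an upper barrier function $v^+$ at level $r$ and a lower barrier function $v^-$ at level $r+\delta$, both of degree
\begin{equation}
\label{degree}
d\le C\,\delta^{-3}\ln^5(1/\eps)\,\exp\Big(L\sqrt{2T\ln(1/\eps)}\Big),
\end{equation}
such that $v^+(0,\cdot)-v^-(0,\cdot)=\eps$. In particular, for every $x\in Q$,
\begin{equation}
\label{sandwich}
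\begin{aligned}
\PP_r(x)&\le v^+(0,x)\le\PP_{r+\delta}(x)+\eps,\\
\PP_r(x)-\eps&\le v^-(0,x)\le\PP_{r+\delta}(x).
\end{aligned}
\end{equation}
The constant $C$ depends only on $n$, $k$, $T$ and upper bounds for the degrees and the absolute values of the coefficients of $b,\sigma,g,h$.
\end{theorem}
\begin{proof}
Let $v$ be the polynomial given by Lemma~\ref{lem:sos}(a) for $u_{\mathcal E}$. By Lemma~\ref{lem:discard}, $v-u$ is negligible in $C^2(\mathcal B)$. The coefficients of $\LL$ and $\widehat\LL$ differ by at most $Ce^{-N}$ on $Q$. With \eqref{pde}, this gives
\[
v\approx u_{\mathcal E},\qquad 1-v\approx\bar u_{\mathcal E},\qquad \LL v\approx K\bar a\,u_{\mathcal E}-Ka\,\bar u_{\mathcal E}.
\]
We apply Lemma~\ref{lem:sos}(b) to each row of the following table. Since $0\le u_{\mathcal E}\le u\le1$ and $0\le\bar u_{\mathcal E}\le\bar u\le1$ on $\mathcal B$, the hypothesis on $F_1$ follows from the indicated part of Lemma~\ref{lem:local}.
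\[
\begin{array}{c|c|c|c|c}
F&F_0&F_1&\varphi&\text{part}\\\hline
-\LL v&Ka\,\bar u_{\mathcal E}&K\bar a\,u_{\mathcal E}&h_r&\text{(i)}\\
v&u_{\mathcal E}&0&&\\
v-1&0&\bar u_{\mathcal E}&g_r&\text{(iv)}\\\hline
\LL v&K\bar a\,u_{\mathcal E}&Ka\,\bar u_{\mathcal E}&-g_{r+\delta}&\text{(ii)}\\
1-v&\bar u_{\mathcal E}&0&&\\
-v&0&u_{\mathcal E}&-h_{r+\delta}&\text{(iii)}\\
-v(T,\cdot)&0&u_{\mathcal E}(T,\cdot)&-g_{r+\delta}&\text{(ii)}
\end{array}
\]
In Problem II, the third row is evaluated at $t=T$, and $F_1=0$ in the fourth row. So all memberships in \eqref{upper} at level $r$, and in \eqref{lower} at level $r+\delta$, hold with $d=CD$ after one negligible constant $\nu$ is added to the left-hand sides.

Put $A=\sqrt\Lambda+\ln(2/\delta)\ge1$. Then $\sqrt N\le(1+\sqrt{C_0})A$ and $\ln M\le C\sqrt N+A$. Hence
\[
\nu\le\eps\,\exp\big(-(C_0-C\sqrt{C_0}-C)A\big).
\]
We now fix $C_0$ so large that $\nu\le\eps_1:=\eps/(2+2T)$, and define
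\[
v^\pm=v\pm\eps_1(1+T-t).
\]
We have $\LL v^\pm=\LL v\mp\eps_1$ and $T-t=\big((T-t)^2+t(T-t)\big)/T\in\MM_2$. So $v^+$ and $v^-$ are barrier functions at the required levels, and they differ by $\eps$ at $t=0$. Proposition~\ref{prop:sound} gives \eqref{sandwich}.

The degree is $CD=CN^5\delta^{-2}\exp(L\sqrt{2TN})$. By \eqref{params},
\[
N\le C\Lambda\ln(2/\delta),\qquad\sqrt N\le\sqrt\Lambda+C_0/2+\sqrt{C_0\ln(2/\delta)}.
\]
Since $\ln^5(2/\delta)\exp(C\sqrt{\ln(2/\delta)})\le C/\delta$, we obtain \eqref{degree}.
\end{proof}

The degree is only polynomial in $1/\delta$. This allows us to remove the shift at most levels and to obtain relative accuracy.

\begin{corollary}
\label{cor:relative}
In the setting of Theorem~\ref{thm:main}, fix $x_0\in Q$, $p\in(0,1/e]$ and $\theta,\gamma\in(0,1]$. For every $r\in[-\frac12,\frac12]$ outside a set of Lebesgue measure at most $\gamma$, there are upper and lower barrier functions $v^+,v^-$, both at level $r$, with
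\[
v^+(0,x_0)-v^-(0,x_0)\le\theta\max\{\PP_r(x_0),p\}
\]
and of degree at most $C\theta^{-4}\gamma^{-3}\ln^8(1/p)\exp\big(L\sqrt{2T\ln(1/p)}\big)$. The exceptional set may depend on $x_0$, $p$ and $\theta$.
\end{corollary}
\begin{proof}
The function $F(r)=\ln(\PP_r(x_0)+p)$ is nondecreasing and rises by at most $\ln(2/p)$ on $[-1,1]$. With $\delta=\theta\gamma/(16\ln(2/p))$,
\[
\int_{-1/2}^{1/2}\big(F(r+\delta)-F(r-\delta)\big)\,dr\le2\delta\ln(2/p)=\theta\gamma/8 .
\]
So the integrand is at most $\theta/8$ outside a set of measure at most $\gamma$. At the remaining levels,
\[
\PP_{r+\delta}(x_0)-\PP_{r-\delta}(x_0)\le(e^{\theta/8}-1)(\PP_r(x_0)+p)\le\tfrac\theta2\max\{\PP_r(x_0),p\}.
\]
Apply Theorem~\ref{thm:main} with $\eps=\theta p/4$, at level $r$ to obtain $v^+$ and at level $r-\delta$ to obtain $v^-$. The accuracy follows from \eqref{sandwich}. The degree follows from \eqref{degree} and $\ln^5(4/\theta)\exp(C\sqrt{\ln(4/\theta)})\le C/\theta$.
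\end{proof}

\begin{remark}
Some levels must be excluded. Let $\sigma=0$, and suppose that the trajectory from $x_0$ stays in $\X^r$ and ends on $\{g_r=0\}$ at time $T$. Then $\PP_r^T(x_0)=1$, but every lower barrier function for Problem II has $v(0,x_0)\le v(T,X_{x_0}(T))\le0$.
\end{remark}

The degree bound also yields a bound on the running time of a Turing machine. Its proof is given in the Appendix.

\begin{corollary}
\label{cor:time}
Fix $\delta\in(0,1]$, a rational $T$, and $b,\sigma,g,h$ with rational coefficients satisfying Assumption~\ref{ass}. Given rational $x_0\in Q$ and $\eps\in(0,1/e]$, one can compute rational numbers $p^-,p^+$ with
\[
\PP_{-\delta}(x_0)-\eps\le p^-\le\PP_0(x_0)\le p^+\le\PP_\delta(x_0)+\eps
\]
in deterministic time $\exp(O(\sqrt{\ln(1/\eps)}))$ times a polynomial in the input length.
\end{corollary}

\section{Limits on Bounding Rare Reachability Probabilities}
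\label{sec:lower}

This section shows that the exponential factor in \eqref{degree} is necessary. Subsection~\ref{sub:degree} treats polynomial barrier functions, and Subsection~\ref{sub:all} treats arbitrary algorithms. Constants now depend on the system under consideration and on $T$, and the auxiliary notation of Section~\ref{sec:upper} is no longer used.

\subsection{Lower-bounding the Degree}
\label{sub:degree}

We use geometric Brownian motion, the population model of \cite[Example~1]{xue}, with a target on one side of the origin. For $\mu\in\R$ and $L>0$, let
\begin{equation}
\label{gbm}
dX=\mu X\,dt+LX\,dW,\qquad h=22-24x^2,\qquad g=2-100(x-\tfrac12)^2 .
\end{equation}
Assumption~\ref{ass} holds. At every level, $[-0.9,0.9]\subseteq\X^r$ and $[0.4,0.6]\subseteq\X_s^r\subseteq[0.3,0.7]$. The process keeps its sign, so all reachability probabilities vanish for $x\le0$.

\begin{theorem}
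\label{thm:sharp}
For system \eqref{gbm}, the following hold.
\begin{enumerate}
\item[(a)] If a polynomial $V$ of degree at most $d$, $d\ge1$, satisfies $\PP_{-1}^T-\eps\le V\le\PP_1^{[0,T]}+\eps$ on $[-\frac12,\frac12]$, then
\[
\ln d\ge(1-o(1))\,L\sqrt{2T\ln(1/\eps)}\qquad\text{as }\eps\to0 .
\]
In particular, the constant $L\sqrt{2T}$ in Theorem~\ref{thm:main} cannot be lowered.
\item[(b)] Every upper barrier function of degree $d\ge2$, for either problem and at any level, has $v(0,-\frac12)\ge\exp(-C\ln^2d)$. So certifying $\PP_r(-\frac12)\le\eps$ for small $\eps$ requires $\ln d\ge c\sqrt{\ln(1/\eps)}$, although this probability is zero.
\end{enumerate}
\end{theorem}
\begin{proof}
The process $\ln|X|$ is a Brownian motion with drift. Kill $X$ when it leaves $(-0.9,0.9)$, and let $x,x'$ have the same sign and modulus in $(0,0.6]$. By the crossing formula for the Brownian bridge, the killed transition density from $x$ to $x'$ in time $t$ is the lognormal density multiplied by
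\[
1-\exp\big(-2\ln(0.9/|x|)\ln(0.9/|x'|)/(L^2t)\big).
\]
For $t\in\{T/2,T\}$, the killed density is therefore at least
\begin{equation}
\label{density}
c\exp\big(-\ell^2/(2L^2t)-C\ell\big)\qquad\text{whenever }\ell\ge|\ln(x'/x)|.
\end{equation}
Integrating over $[0.4,0.6]$ shows that, for $0<y\le\frac14$, the probability $\PP_{-1}^t(y)$ is also at least \eqref{density}, with $\ell=\ln(1/y)$.

(a) We have $|V|\le2$ on $[-\frac12,\frac12]$ and $|V|\le\eps$ on $[-\frac12,0]$. By Bernstein's lemma \cite{ransford}, $|V|\le C$ on the complex disc $|z|\le1/(4d)$. Slit this disc along its negative radius. The two-constants theorem \cite{ransford} gives $|V(z)|\le C\eps^{\omega(z)}$, where $\omega(z)$ is the harmonic measure of the slit seen from $z$. By scaling, $\omega(\kappa/d)$ depends only on $\kappa$, and it tends to $1$ as $\kappa\downarrow0$.

Given $\theta\in(0,1)$, choose $\kappa\in(0,\frac14)$ with $\omega(\kappa/d)\ge1-\theta$. Then $\PP_{-1}^T(\kappa/d)\le V(\kappa/d)+\eps\le C\eps^{1-\theta}$. Comparison with \eqref{density} yields
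\[
\ln(d/\kappa)\ge L\sqrt{2T(1-\theta)\ln(1/\eps)}-C .
\]
As $\theta$ is arbitrary, (a) follows.

(b) Let $V=v(T/2,\cdot)$ and $y=1/(4d^2)$. Proposition~\ref{prop:sound}, applied on $[T/2,T]$, gives $V(y)\ge\PP_{-1}^{T/2}(y)\ge e^{-C\ln^2d}$. Next apply Dynkin's formula on $[0,T/2]$, stopping at the exit from $(-0.9,0.9)$. Since $v\ge0$, the bound \eqref{density} gives
\[
v(0,-\tfrac12)\ge e^{-C\ln^2d}\int_{-1/2}^{-y}V(x)\,dx .
\]
By Nikolskii's inequality \cite{devore}, the maximum of $V$ on $[-\frac12,-y]$ is at most $Cd^2$ times this integral. By Chebyshev's extremal inequality \cite{devore}, $V(y)$ is at most $\mathsf T_d(1+Cy)\le C$ times this maximum. Combining these estimates proves (b).
\end{proof}

\begin{remark}
The Gr\"onwall parameters of \cite{xue} do not change this conclusion. Suppose that $v$ satisfies the upper-bound conditions there, with $\LL v\le\alpha v+\beta$. Then $e^{\alpha(T-t)}v+\beta\int_0^{T-t}e^{\alpha\tau}d\tau$ satisfies them with $\alpha=\beta=0$, gives the same bound and has the same degree in $x$. It is a non-negative supermartingale along the stopped process, so the proof of (b) applies to it.
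\end{remark}

\subsection{Lower-bounding the Cost of Every Method}
\label{sub:all}

Theorem~\ref{thm:sharp} leaves open whether other certificates or other algorithms could be much cheaper. To address this, we make an SDE compute. The difficulty is that Brownian paths are imprecise and can retrace their steps. We store the data in the monodromy of a linear complex differential equation, which depends only on the homotopy class of a path. We also record the history, so that retracing a step can only undo it.

\paragraph{Stack machines}
Let a nondeterministic multitape Turing machine be given. Representing each tape by two stacks gives a finite directed graph $G$, which we may assume has no self-loops. Each edge either pushes a given letter onto one of the stacks $1,\dots,m-1$, or pops a given letter from one of them. A pop is allowed only if that letter is on top. Initially, one stack holds the input word above a bottom marker and the others hold fixed words. A \emph{run} is a directed walk from the start vertex $q_0$ all of whose operations are allowed. The input is accepted if and only if some run reaches a vertex $q_a$, and an accepting computation of $l\ge1$ steps gives such a run with at most $Cl$ edges. We attach a new vertex $q_f$ by a single push edge $e_f$ from $q_a$.

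Label the letters by distinct integers in $\{1,\dots,A\}$, and likewise the edges. Choose a positive integer $J$ such that $\lambda=e^{-2\pi J}$ satisfies $2(A+1)\lambda\le\frac14$. Let
\[
f_a(\xi)=\lambda\xi+a,\qquad\Delta=\{\xi\in\C\mid|\xi|\le A+1\}.
\]
A stack word, written with its top letter first, is coded by any point of a disc. These discs are $I_\emptyset=\{|\xi|\le\frac14\}$ and $I_{aw}=f_a(I_w)$. Each $I_w$ lies in $\Delta$ and within $\frac14$ of the top letter of $w$, or of $0$ if $w$ is empty. Also $f_a(2\Delta)$ lies within $\frac14$ of $a$. Hence
\begin{equation}
\label{pop}
\xi\in I_w\ \wedge\ f_a^{-1}(\xi)\in2\Delta\quad\Longrightarrow\quad w=aw'\ \wedge\ f_a^{-1}(\xi)\in I_{w'} .
\end{equation}

We add an $m$th stack for the history, initially empty. For an edge $e$, let $F_e\colon\C^m\to\C^m$ apply $f_e$ to the last coordinate, and apply $f_a$ or $f_a^{-1}$ to the coordinate of the stack on which $e$ pushes or pops $a$. Let $\xi^0$ code the initial stacks. Consider a walk from $q_0$ that may cross edges in either direction. Starting from $\xi^0$, apply $F_e$ at each forward crossing and $F_e^{-1}$ at each backward crossing. Call the walk \emph{admissible} if all resulting vectors lie in $(2\Delta)^m$.

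\begin{lemma}
\label{lem:walk}
Along a run, all vectors lie in $\Delta^m$. Conversely, every admissible walk ends at a vertex that some run reaches.
\end{lemma}
\begin{proof}
After a run $e_1,\dots,e_j$, the vector $F_{e_j}\circ\dots\circ F_{e_1}(\xi^0)$ codes the current stacks and the history $e_j\cdots e_1$. This proves the first claim.

For the second, we show by induction that the current vertex and vector of an admissible walk are those of a run. A forward crossing extends the run, because an admissible pop is allowed by \eqref{pop}. For a backward crossing of $e$, apply \eqref{pop} to the last coordinate. It shows that $e$ is the last edge of the run, so the crossing deletes that edge from the run.
\end{proof}

\paragraph{A stack driven by noise}
On $\C\setminus\{0,1\}$, consider the equation
\begin{equation}
\label{fuchs}
\frac{dy}{dz}=\frac{iy}{z}+\frac1{z-1}.
\end{equation}
Continuing its solutions along a path defines an affine bijection of $\C$, which we call \emph{transport}. It depends only on the homotopy class of the path. At $z=\frac12$ we use the coordinate
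\begin{equation}
\label{xi}
\xi=\frac{y-y_*}{2\pi i\,2^{-i}},\qquad y_*=-\sum_{j\ge1}\frac{2^{-j}}{j-i}.
\end{equation}

\begin{lemma}
\label{lem:stack}
Each of the maps $f_a^{\pm1}$ is the transport along a polygonal loop based at $\frac12$. Moreover, let $B=W_1+iW_2$ be a planar Brownian motion, and let
\begin{equation}
\label{stack}
dz=z(z-1)\,dB,\qquad dy=\big(z+i(z-1)y\big)\,dB,\qquad z(0)=\tfrac12 .
\end{equation}
Then $z(t)=1/(1+e^{B(t)})$, and $y(t)$ is the transport of $y(0)$ along the path $z|_{[0,t]}$, almost surely for all $t$.
\end{lemma}
\begin{proof}
The series $-\sum_{j\ge1}z^j/(j-i)$ solves \eqref{fuchs} for $0<|z|<1$, and the homogeneous solutions are multiples of $z^i$. So a positive loop around $0$ acts by $\xi\mapsto e^{-2\pi}\xi$. Locally, the function
\[
I(z,y)=yz^{-i}-\int\frac{z^{-i}}{z-1}\,dz
\]
is constant along solutions. The integrand has residue $1$ at $z=1$, so a positive loop around $1$ acts by $\xi\mapsto\xi+1$. Thus $J$ loops around $0$, followed by $a$ loops around $1$, give $f_a$. The reversed loop gives $f_a^{-1}$.

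Since $(dB)^2=0$, It\^o's formula for holomorphic functions has no second-order term. It shows that $1/(1+e^B)$ solves the first equation in \eqref{stack}. This process never takes the values $0$ and $1$, and planar Brownian motion almost surely avoids its poles. The second equation is linear in $y$, so it does not explode. For every local branch of $I$,
\[
dI=z^{-i}\big(-i(z-1)y-z+z+i(z-1)y\big)\,dB=0,
\]
which proves the last claim.
\end{proof}

\begin{theorem}
\label{thm:machine}
Let $T>0$ and a nondeterministic multitape Turing machine be given. There are a system \eqref{sde} with $b=0$ and $\deg\sigma=2$, and polynomials $g,h$ satisfying Assumption~\ref{ass}, all with rational coefficients, with the following property. From every input word $w$ one can compute, in polynomial time, a rational state $x_w\in\X^{-1}\setminus\X_s^1$ such that:
\begin{enumerate}
\item[(a)] if the machine does not accept $w$, then $\PP_1^{[0,T]}(x_w)=0$;
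\item[(b)] if it has an accepting computation on $w$ of $l\ge1$ steps, then $\PP_{-1}^T(x_w)\ge e^{-Cl^2}$, with $C$ independent of $w$ and $l$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The system.} The state is $(q,z,y)\in\R^3\times\C^m\times\C^m$. The coordinate $q$ is a Brownian motion in $\R^3$. Each pair $(z_j,y_j)$ follows \eqref{stack} with its own independent Brownian motion $B_j$. In real coordinates, this system is driftless and quadratic with integer coefficients.

Embed $G$ in $\R^3$ with rational vertices and polygonal edges. By Lemma~\ref{lem:stack}, there is a piecewise linear map $\zeta\colon G\to(\C\setminus\{0,1\})^m$ that equals $(\frac12,\dots,\frac12)$ at the vertices and whose coordinatewise transport along each edge $e$ is $F_e$.

The initial state has $q=q_0$, $z_j=\frac12$, and numbers $y_j$ with rational real and imaginary parts whose coordinates \eqref{xi} code the initial stacks. The coding discs have radius at least $c\lambda^{|w|}$, where $|w|$ is the length of $w$. Their centers are polynomials in $\lambda$ with the letters as coefficients. The constants $\lambda$, $\pi$, $2^{-i}$ and $y_*$ can be computed to $O(|w|)$ digits in polynomial time. So suitable $y_j$ can be found in polynomial time.

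\emph{The sets.} Let $\Pi$ be a continuous retraction of an open neighborhood of $G$ onto $G$. Let $\rho_0>0$ be smaller than the distance from every $\zeta_j(G)$ to $\{0,1\}$. Consider the open set of states for which $\Pi(q)$ is defined and $|z_j-\zeta_j(\Pi(q))|<\rho_0$ for all $j$. For such a state, let $\tilde y$ be the transport of $y$ along the segment from $z$ to $\zeta(\Pi(q))$. It depends continuously on the state. Remove those states for which $\Pi(q)$ is a vertex and the coordinate vector \eqref{xi} of $\tilde y$ is not in the interior of $(2\Delta)^m$. The removed set is relatively closed, so an open set $\mathcal U$ remains.

Let $\mathcal K$ consist of two kinds of states $(q,\zeta(q),y)$. The first are those at a vertex with $\xi\in\Delta^m$. The second are those met while transporting a vector $\xi$ along an edge $e$, where both $\xi$ and $F_e(\xi)$ lie in $\Delta^m$. Then $\mathcal K$ is a compact subset of $\mathcal U$, and it contains every initial state $x_w$.

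Divide all coordinates by a large integer so that $\mathcal K$ lies in the interior of $Q$, and intersect $\mathcal U$ with this interior. We continue to describe states by their unscaled coordinates. By the theorems of Urysohn and Weierstrass, there is a rational polynomial $h$ with $h\ge3$ on $\mathcal K$ and $h\le-3$ on $Q\setminus\mathcal U$. The set
\[
\mathcal U_s=\{(q,z,y)\in\mathcal U\mid\Pi(q)\in e_f\setminus\{q_a\},\ h>2\}
\]
is an open neighborhood of $\mathcal K_s=\mathcal K\cap\{q=q_f\}$. Choose a rational polynomial $g$ with $g\ge3$ on $\mathcal K_s$ and $g\le-3$ on $Q\setminus\mathcal U_s$. Then Assumption~\ref{ass} holds, $\X^1\subseteq\mathcal U$, $\X_s^1\subseteq\mathcal U_s$ and $x_w\in\X^{-1}\setminus\X_s^1$.

\emph{Proof of (a).} Suppose that a trajectory obeying Lemma~\ref{lem:stack} stays in $\mathcal U$ until it reaches $\mathcal U_s$. The paths $z(t)$ and $\zeta(\Pi(q(t)))$ are joined by a straight-line homotopy in $(\C\setminus\{0,1\})^m$. So $\tilde y(t)$ is the transport of $y(0)$ along the second path.

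The path $\Pi(q(t))$ in $G$ starts at $q_0$ and must visit $q_a$. Record the successive times at which it reaches a vertex different from the last one recorded. By uniform continuity, there are finitely many. Between two such times, the path stays in the union of one vertex and its open incident edges. This union is contractible, so that piece of the path is homotopic to the crossing of a single edge. We obtain a walk from $q_0$ to $q_a$ whose vectors are the coordinates of $\tilde y$ at the recorded times. It is admissible by the definition of $\mathcal U$. By Lemma~\ref{lem:walk}, the machine accepts $w$.

\emph{Proof of (b).} Take a run to $q_f$ with at most $Cl$ edges, and traverse it during $[0,T]$ at constant speed. By Lemma~\ref{lem:walk}, this gives a path $(q^*,z^*,y^*)$ in $\mathcal K$ from $x_w$ to $\mathcal K_s$. Put $\gamma_0=q^*-q_0$ and $\gamma_j=\ln((1-z_j^*)/z_j^*)$, using the continuous branch with $\gamma_j(0)=0$. The path $\gamma=(\gamma_0,\dots,\gamma_m)$ has speed at most $Cl$.

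Suppose that the driving Brownian motion $W=(q-q_0,B_1,\dots,B_m)$ stays within $\rho$ of $\gamma$. By Lemma~\ref{lem:stack},
\[
z_j=\frac{z_j^*}{z_j^*+(1-z_j^*)e^{B_j-\gamma_j}},
\]
so $|z-z^*|\le C\rho$ when $\rho$ is small. By homotopy invariance, $y(t)$ is the transport of $y^*(t)$ along the short segment from $z^*(t)$ to $z(t)$. As $\mathcal K$ is compact, $|y-y^*|\le C\rho$. In particular, errors do not accumulate along the run. Hence there is a $\rho>0$, independent of $w$ and $l$, for which such a trajectory stays in $\X^{-1}$ and ends in $\X_s^{-1}$. The Cameron--Martin formula and the symmetry of $W$ give
\[
\PP\Big(\sup_{t\le T}|W-\gamma|\le\rho\Big)\ge e^{-\frac12\int_0^T|\gamma'|^2dt}\;\PP\Big(\sup_{t\le T}|W|\le\rho\Big)\ge e^{-Cl^2}.\qedhere
\]
\end{proof}

For fixed rational data, consider the following \emph{separation problem}. The input is a rational state $x_0\in Q$ and a rational $\eps\in(0,1/e]$. It is promised that either $\PP_1^{[0,T]}(x_0)=0$ or $\PP_{-1}^T(x_0)\ge\eps$, and the task is to decide which holds. Any method that provides bounds as in Corollary~\ref{cor:time}, for either reachability problem, solves it.

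The exponential time hypothesis states that, for some $c>0$, satisfiability of $3$-CNF formulas in $n$ variables cannot be decided in time $O(2^{cn})$. By the sparsification lemma \cite{ipz}, it also excludes time $2^{o(\mu)}$ for formulas with $\mu$ clauses.

\begin{corollary}
\label{cor:hard}
Let $T>0$ be rational.
\begin{enumerate}
\item[(a)] For all fixed rational data satisfying Assumption~\ref{ass}, the separation problem is solvable in time $\exp(O(\sqrt{\ln(1/\eps)}))$ times a polynomial in the input length.
\item[(b)] For one driftless quadratic system with fixed sets, the separation problem is NP-hard. Under the exponential time hypothesis, there is no $\kappa<\frac12$ for which it is solvable in time $\exp(O(\ln^\kappa(1/\eps)))$ times a polynomial in the input length.
\item[(c)] For another such system, it is undecidable, given a rational $x_0$, whether $\PP_0(x_0)>0$.
\end{enumerate}
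\end{corollary}
\begin{proof}
For (a), apply Corollary~\ref{cor:time} with $\delta=1$ and error $\eps/2$, and test whether $p^+<\eps$.

For (b), a formula with $\mu$ clauses can be written with $O(\mu\ln\mu)$ bits. Satisfiability is accepted by a nondeterministic multitape machine in time linear in the input length up to logarithmic factors \cite{schnorr}, and hence within $l=\mu(\ln\mu)^{O(1)}$ steps. Apply Theorem~\ref{thm:machine} to this machine and take $\eps=2^{-\lceil C'l^2\rceil}$, with $C'$ large. This is a polynomial-time reduction. For $\kappa<\frac12$ we have $\ln^\kappa(1/\eps)=o(\mu)$, so the stated running time would contradict the hypothesis.

For (c), apply Theorem~\ref{thm:machine} to a machine that accepts the halting problem, and use $\PP_{-1}^T\le\PP_0\le\PP_1^{[0,T]}$.
\end{proof}

\begin{remark}
The reduction also limits certificates of every form, including neural ones. Suppose that a sound certificate system for the SDE in (b) proved $\PP_0(x_0)<\eps$ whenever $\PP_1^{[0,T]}(x_0)=0$, with certificates that can be checked in time polynomial in the length of $x_0$ and in $\ln(1/\eps)$. Then NP would equal coNP. Under the randomized form of the exponential time hypothesis, (b) likewise applies to randomized algorithms such as importance sampling and splitting.
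\end{remark}

\section{Examples}
\label{sec:ex}

This section evaluates the degree law on several classes of systems. The statements are asymptotic, and we report no numerical experiments.

\begin{example}[State-dependent Noise]
The population model $dX=-X\,dt+\frac{\sqrt2}{2}X\,dW$ of \cite{xue} has $L=\sqrt2/2$. For any sets satisfying Assumption~\ref{ass} and fixed $\delta$, the degree $\exp\big((1+o(1))\sqrt{T\ln(1/\eps)}\big)$ suffices for \eqref{sandwich}. For the sets in \eqref{gbm}, it is also necessary.

The planar example of \cite{xue} has $\sigma(x,y)=\operatorname{diag}(x^2,-x)$ on the unit disc, so its noise vanishes on a line and results for elliptic systems do not apply. Rescale a slightly larger square to $Q$. Theorem~\ref{thm:main} then applies with $L$ arbitrarily close to $\sqrt5$. The unstable drift of that example affects only the constant $C$.
\end{example}

\begin{example}[Additive, Small or Vanishing Noise]
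If $\sigma$ is constant, which includes the deterministic case $\sigma=0$, then $L=0$ and \eqref{degree} is polylogarithmic in $1/\eps$.

Now let $\sigma=\nu\sigma_0$ with $\nu\in(0,1]$, where $\sigma_0$ is any polynomial matrix with Lipschitz constant $L_0$. The constant in Corollary~\ref{cor:relative} is uniform in $\nu$. On the large deviation scale $p=e^{-I/\nu^2}$, the exponential factor equals $\exp(L_0\sqrt{2TI})$, which does not depend on $\nu$. So for fixed $I$, $\theta$ and $\gamma$, degree $O(\ln^8(1/p))$ gives relative accuracy $\theta$ for probabilities of at least $p$, at all non-exceptional levels.
\end{example}

\section{Conclusion}
\label{sec:con}

For polynomial SDEs in fixed dimension, and with a fixed tolerance on the sets, SOS barrier functions bound finite-time reachability probabilities from both sides to error $\eps$ at degree $\exp((L\sqrt{2T}+o(1))\sqrt{\ln(1/\eps)})$. Geometric Brownian motion shows that the constant is sharp for bounds uniform in the initial state. Under the exponential time hypothesis, no algorithm improves the power $1/2$ in the exponent for all systems.

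Several questions remain. We have not tracked how the constants depend on the dimension and the horizon, and we have not optimized the factor $\delta^{-3}\ln^5(1/\eps)$. It would also be useful to identify the exact exponent of an individual system, which may be smaller than the worst-case value $L\sqrt{2T}$.

\begin{thebibliography}{99}

\bibitem{bach} F.~Bach and A.~Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. \emph{SIAM J. Optim.}, 33, 2023.

\bibitem{baldi} L.~Baldi and B.~Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. \emph{Math. Program.}, 200, 2023.

\bibitem{bennett} C.~H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Develop.}, 17, 1973.

\bibitem{cardona} R.~Cardona, E.~Miranda, and D.~Peralta-Salas. Turing universality of the incompressible Euler equations and a conjecture of Moore. \emph{Int. Math. Res. Not.}, 2022.

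\bibitem{devore} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{dupuis} P.~Dupuis and H.~Wang. Subsolutions of an Isaacs equation and efficient schemes for importance sampling. \emph{Math. Oper. Res.}, 32, 2007.

\bibitem{feng} S.~Feng, M.~Chen, B.~Xue, S.~Sankaranarayanan, and N.~Zhan. Unbounded-time safety verification of stochastic differential dynamics. In \emph{Computer Aided Verification}, 2020.

\bibitem{graca} D.~S. Gra\c{c}a, M.~L. Campagnolo, and J.~Buescu. Computability with polynomial differential equations. \emph{Adv. Appl. Math.}, 40, 2008.

\bibitem{gribling} S.~Gribling, E.~de Klerk, and J.~Vera. Revisiting the convergence rate of the Lasserre hierarchy for polynomial optimization over the hypercube. Preprint, 2025.

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

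\bibitem{henrion} D.~Henrion, M.~Junca, and M.~Velasco. Moment-SOS hierarchy and exit time of stochastic processes. arXiv:2101.06009.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63, 2001.

\bibitem{kunita} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.

\bibitem{kushner} H.~J. Kushner. \emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem{lewis} H.~R. Lewis and C.~H. Papadimitriou. Symmetric space-bounded computation. \emph{Theoret. Comput. Sci.}, 19, 1982.

\bibitem{miller} J.~Miller, M.~Tacchi, D.~Henrion, and M.~Sznaier. Unsafe probabilities and risk contours for stochastic processes using convex optimization. arXiv:2401.00815.

\bibitem{moore} C.~Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.}, 64, 1990.

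\bibitem{prajna} S.~Prajna, A.~Jadbabaie, and G.~J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. \emph{IEEE Trans. Automat. Control}, 52, 2007.

\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{rational} A rational SOS hierarchy for large deviations and importance sampling. arXiv:2612.32708.

\bibitem{santoyo} C.~Santoyo, M.~Dutreix, and S.~Coogan. A barrier function approach to finite-time stochastic system verification and control. \emph{Automatica}, 125, 2021.

\bibitem{st} C.~Schlosser and M.~Tacchi. Specialized effective Positivstellens\"atze for improved convergence rates of the moment-SOS hierarchy. arXiv:2403.05934.

\bibitem{stl} C.~Schlosser, M.~Tacchi, and A.~Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

\bibitem{schnorr} C.~P. Schnorr. Satisfiability is quasilinear complete in NQL. \emph{J. ACM}, 25, 1978.

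\bibitem{steinhardt} J.~Steinhardt and R.~Tedrake. Finite-time regional verification of stochastic non-linear systems. \emph{Int. J. Robot. Res.}, 31, 2012.

\bibitem{xue} B.~Xue. A new framework for bounding reachability probabilities of continuous-time stochastic systems. \emph{Nonlinear Analysis: Hybrid Systems}; arXiv:2312.15843.

\bibitem{xueconverse} B.~Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification. arXiv:2611.04888.

\bibitem{refined} B.~Xue, C.-H.~L. Ong, D.~Wagner, and P.~Wang. Refined barrier conditions for finite-time safety and reach-avoid guarantees in stochastic systems. arXiv:2509.18518.

\end{thebibliography}

\section*{Appendix: Semi-definite Programming Implementation}

A semidefinite program of small size need not have solutions of small bit length. Here we check that this difficulty does not arise.

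\begin{proof}[Proof of Corollary~\ref{cor:time}]
Apply Theorem~\ref{thm:main} with $r=0$ and error $\eps/2$. Let $d=\exp(O(\sqrt{\ln(1/\eps)}))$ be an integer upper bound for the resulting degree and for the numbers $M$ and $D$ of Section~\ref{sec:upper}. By the proof of Lemma~\ref{lem:sos}, the polynomial $v^+$ and all its SOS multipliers are bounded by $Cd^C$ on $\mathcal B$. The monomial coefficients of a polynomial of degree $d$ are at most $e^{Cd}$ times its $L^2(\mathcal B)$ norm. So the coefficients of $v^+$ and the traces of the Gram matrices of the multipliers are bounded by an integer $R=2^{O(d)}$.

Let $\mathcal C$ be the set of all choices of a polynomial $v$ of degree at most $d$ with coefficients in $[-R,R]$, together with positive semidefinite Gram matrices of trace at most $R$ for the multipliers in \eqref{upper}. For a point of $\mathcal C$, let $e_1,e_2,e_3$ be the differences between the three polynomials in \eqref{upper} and their proposed representations. For $e=\sum e_{j\alpha}t^jx^\alpha$, put $\|e\|=\sum|e_{j\alpha}|T^j$, which bounds $|e|$ on $\mathcal B$. Consider the objective
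\[
\Psi=v(0,x_0)+(1+T)\big(\|e_1\|+\|e_2\|+\|e_3\|\big).
\]
The proof of Proposition~\ref{prop:sound} shows that $\Psi\ge\PP_0(x_0)$ everywhere on $\mathcal C$. At the point given by $v^+$, we have $\Psi\le\PP_\delta(x_0)+\eps/2$.

The function $\Psi$ is convex and $2^{O(d)}$-Lipschitz, and it can be evaluated exactly in polynomial time. The convex body $\mathcal C$ has dimension $d^{O(1)}$, explicit inner and outer balls, and a polynomial-time membership test. Under these conditions, the ellipsoid method \cite[Section~4.3]{gls} finds a rational point that is feasible and optimal up to any tolerance, in time polynomial in $d$, the input length and the logarithm of the inverse tolerance. Take the tolerance $\eps\,2^{-Cd}$ and move the point slightly toward the center of the inner ball. This gives a rational point of $\mathcal C$ whose value is within $\eps/2$ of the minimum. That value is $p^+$.

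The number $p^-$ is obtained in the same way from \eqref{lower}. We apply Theorem~\ref{thm:main} with $r=-\delta$, and maximize $v(0,x_0)$ minus the corresponding penalty for the four residuals.
\end{proof}

\end{document}
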